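\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pn}{\mathbb{P}_n}
\title{A Simple Proof of the Gaussian Limit in\\ Distribution Regression with Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This note gives a direct proof of the theorem of Wied (2022) that the maximum likelihood estimator in distribution regression with an endogenous regressor converges to a Gaussian process. In reduced form coordinates, the log-likelihood is concave, and its first two derivatives at the true parameter are combinations of functions that are monotone in the threshold. The theorem then follows from two Taylor expansions, without the theory of Z-processes and without the functional delta method. The concavity, smoothness and Donsker conditions of the original theorem can be replaced by moment, rank and interiority conditions which they imply. The result for the three-step estimator is a short consequence.
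\end{abstract}

\textbf{JEL Classification:} C14, C26

\textbf{Keywords:} Concavity, functional central limit theorem, IV probit, monotone processes

\section{Introduction}

Distribution regression (DR), which goes back to \citet{fp}, describes a conditional distribution by one binary outcome model for each threshold $y$. \citet{wied} admits an endogenous regressor by fitting an IV probit model at every threshold. His main result, Theorem 1, is a functional central limit theorem for the maximum likelihood estimator of the distribution function. His Theorem 2 is the counterpart for a three-step estimator in just identified models.

The original proof rests on Appendix E of \citet{cfm}. There, one studies the inverse of the expected score, proves that the map from an estimating function to its approximate zeros is Hadamard differentiable, and applies the functional delta method. The input is the weak convergence of the score as a process in both the parameter and the threshold, which is part of the assumptions. Theorem 2 uses the empirical process of the first stage residuals in addition. Related results are available for multi-step control function estimators, see \citet{cfnsv} and the uniform linear representation in \citet{mw}. These papers do not concern the joint maximum likelihood estimator.\footnote{Numbering and comparisons refer to the arXiv version of \citet{wied}. I have not compared with the proofs in its journal version or in the supplement of \citet{mw}.}

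The present note replaces the general theory by two properties of the model. First, the log-likelihood is the restriction of a concave function to a curved parameter set. A concave function that lies below its central value on a small sphere stays below that value outside the sphere. This locates the estimator, whatever the shape of the parameter set. Second, the true probit index increases in $y$, because distribution functions do. So the score and the Hessian at the true parameter are built from monotone processes, which are handled like an empirical distribution function. What remains is finite-dimensional calculus. Since no continuity in $y$ is used, the proof also covers outcomes with mass points, which the original assumption excludes.

The individual tools are known. The concavity of the probit likelihood is treated in \citet{pratt}, and the parametrization that makes the Gaussian part concave is due to \citet{olsen}. The reduced form and the rescaled coefficients come from \citet{amemiya}, \citet{newey} and \citet{rv}. The sphere argument is familiar from convex M-estimation, see \citet{hp} and, for processes, \citet{kato}. Monotone processes are discussed in \citet{vdvw}, Example 2.11.16, and the expansion of the likelihood equation is the classical one of \citet{cramer}. The contribution is the observation that these tools suffice here, although the maximization problem in the structural parameters is not concave.

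Section 2 introduces the model and the new coordinates, Section 3 states the results and Section 4 concludes. Assumptions and proofs are collected in the Appendix.

\section{Model}

Let $Y$ be the outcome, $X\in\mathbb{R}^k$ the exogenous regressors, $Y_2$ the scalar endogenous regressor and $Z\in\mathbb{R}^l$ the instruments. Put $W=(X',Z')'$ and $R=(W',Y_2)'\in\mathbb{R}^m$ with $m=k+l+1$. The model of \citet{wied} is maintained throughout: for $y$ in a compact interval $\U$, the indicator $I_y=1\{Y\le y\}$ equals $1\{I_y^*\ge 0\}$, where
\begin{equation}\label{model}
I_y^*=X'\beta_1(y)+Y_2\beta_2(y)+U(y),\qquad Y_2=X'\gamma_1+Z'\gamma_2+V=W'\gamma+V .
\end{equation}
Given $W$, the pair $(U(y),V)$ is centered normal with variances $1$ and $\sigma^2$ and covariance $\rho\sigma^2$, where $\rho$ may depend on $y$. The parameter $\theta=(\beta_1,\beta_2,\gamma,\rho,\sigma^2)$ lies in the open set $\Omega$ on which $\sigma^2$ and $\sigma_\epsilon^2:=1-\rho^2\sigma^2$ are positive. True values carry the index $0$, so that $\theta_0(y)$ is the true parameter. Its components $\gamma_0$ and $\sigma_0^2$ do not depend on $y$. For a fixed point $(x,y_2)$, the object of interest is
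\[
F(y)=f(\theta_0(y)),\qquad f(\theta)=\Phi(x'\beta_1+y_2\beta_2).
\]

Define the stacked vectors
\begin{equation}\label{coord}
a=(a_1,a_2,a_3)=\frac{(\beta_1,\beta_2,\rho)}{\sigma_\epsilon},\qquad
b=(a_1-a_3\gamma_1,\,-a_3\gamma_2,\,a_2+a_3),\qquad
c=\frac{(-\gamma,1)}{\sigma},
\end{equation}
so that $R'b=X'a_1+Y_2a_2+a_3(Y_2-W'\gamma)$ and $R'c=(Y_2-W'\gamma)/\sigma$. We call $\eta=\eta(\theta)=(b,c)$ the reduced form parameter and write $D(\theta)=\partial\eta/\partial\theta'$. As $U(y)-\rho V$ is $N(0,\sigma_\epsilon^2)$-distributed and independent of $R$,
\begin{equation}\label{cdf}
P(Y\le y\,|\,R)=\Phi(R'b_0(y)).
\end{equation}

The change of coordinates can be undone. Because $\sigma_\epsilon^{-2}=1+a_3^2\sigma^2$, the map $\theta\mapsto(a,\gamma,\sigma)$ is a diffeomorphism from $\Omega$ onto $\mathbb{R}^{k+2}\times\mathbb{R}^{k+l}\times(0,\infty)$. The vector $c$ determines $(\gamma,\sigma)$. If $\gamma_2\neq0$, the three blocks $b_X,b_Z,b_m$ of $b$ then give $a_3=-\gamma_2'b_Z/|\gamma_2|^2$, $a_1=b_X+a_3\gamma_1$ and $a_2=b_m-a_3$. These formulas define a smooth map $\pi$ on the open set $\{\eta: c_m>0,\ c_Z\ne0\}$ with
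\begin{equation}\label{inverse}
\pi(\eta(\theta))=\theta\qquad\text{whenever }\gamma_2\neq0 .
\end{equation}

\section{Estimation Procedure}

The data are $n$ i.i.d.\ copies of $(Y,R)$, and $\Pn$ denotes the sample mean. Assumption \ref{ass1} in the Appendix is the assumption of \citet{wied}. It implies Assumption \ref{ass2}, which only asks for fourth moments, the usual rank conditions and true parameters that stay in a compact part of the interior of the parameter set.

\subsection{Maximum Likelihood Estimator}

With $q_y=2I_y-1$, the log-likelihood of one observation is, up to a constant,\footnote{The contribution for $I_y=0$ is $\log(1-\Phi(\cdot))$. It is misprinted as $\log\Phi(1-\cdot)$ in \citet{wied}.}
\begin{equation}\label{lik}
L_y(\eta)=\log\Phi(q_yR'b)+\log c_m-\tfrac12(R'c)^2 .
\end{equation}
Put $Q_y=\Pn L_y$. The estimator $\hat\theta(y)$ maximizes $Q_y(\eta(\theta))$ over a set $\Theta\subset\Omega$, and $\hat F_{ML}(y)=f(\hat\theta(y))$.

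Formula \eqref{lik} makes sense on the whole half-space $\{\eta: c_m>0\}$, including points that are not of the form $\eta(\theta)$. Let $\lambda=\varphi/\Phi$ and $\kappa=-d\lambda/dt$, which is positive, and let $e$ be the last unit vector of $\mathbb{R}^m$. Then
\begin{equation}\label{deriv}
\nabla L_y(\eta)=\begin{pmatrix}q_y\lambda(q_yR'b)R\\ e/c_m-RR'c\end{pmatrix},\qquad
-\nabla^2L_y(\eta)=\begin{pmatrix}\kappa(q_yR'b)RR'&0\\0&ee'/c_m^2+RR'\end{pmatrix}.
\end{equation}
Hence $Q_y$ is concave on the half-space, in every sample. At the true parameter, we write
\[
s_y=\nabla L_y(\eta_0(y)),\qquad J_y=-E\nabla^2L_y(\eta_0(y)),\qquad D_y=D(\theta_0(y)).
\]

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{ass1}, or only Assumption \ref{ass2}, holds. With probability tending to one, a maximizer $\hat\theta(y)$ exists for all $y\in\U$. For any choice of maximizers, $\sqrt n(\hat F_{ML}-F)$ converges weakly in $\ell^\infty(\U)$ to a tight centered Gaussian process $\mathbb{G}_1$. Its covariance function is $E(\psi_y\psi_{\tilde y})$, where
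\[
\psi_y=\nabla f(\theta_0(y))'\,(D_y'J_yD_y)^{-1}D_y's_y .
\]
Under Assumption \ref{ass1}, the same limit is obtained if the estimator is defined by minimizing a norm of the score over $\Theta$.
\end{theorem}

\begin{remark}
Assumption \ref{ass2} is strictly weaker than Assumption \ref{ass1}. The latter makes $\theta_0(\cdot)$ continuous (Lemma \ref{lem2}), whereas a rounded outcome leads to jumps. It also requires the expected log-likelihood to be concave in $\theta$. At $\rho=0$ and $\gamma=\gamma_0$, the second derivative of this function with respect to $\sigma^2$ is $(\sigma^2-2\sigma_0^2)/(2\sigma^6)$, so the requirement fails for large parameter sets. Concavity in $\eta$ always holds. \hfill$\Box$
\end{remark}

\subsection{Three Step Approach}

Let $\hat\gamma$ be the OLS coefficient of $Y_2$ on $W$, with residuals $\hat V_i$, and let $\hat a(y)$ be the probit coefficient of $I_y$ on $(X,Y_2,\hat V)$. These are the two steps of \citet{rv}. The third step in \citet{wied} is the average
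\[
\hat F(y)=\frac1n\sum_{i=1}^n\Phi\bigl(x'\hat a_1(y)+y_2\hat a_2(y)+\hat V_i\,\hat a_3(y)\bigr).
\]

\begin{theorem}\label{thm2}
Suppose that $l=1$ and that Assumption \ref{ass1}, or only Assumption \ref{ass2}, holds. Then $\sqrt n(\hat F-F)$ converges weakly in $\ell^\infty(\U)$ to a tight centered Gaussian process $\mathbb{G}_2$.
\end{theorem}

\section{Conclusion and Outlook}

The Gaussian limit of the IV-based DR estimator is a consequence of concavity in the reduced form parameter and of monotonicity in the threshold. Both are properties of the model and need not be assumed. Under Assumption \ref{ass2}, the structural restrictions enter the proof of Theorem \ref{thm1} only through the smooth left inverse \eqref{inverse}, so that models with several continuous endogenous regressors are a natural next case. Misspecified models would need a different argument, because the pseudo-true index need not be monotone in $y$.

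\appendix
\section{Appendix}

The symbols $o_P$ and $O_P$ are meant uniformly in $y\in\U$ and in outer probability, and $C$ is a generic constant. The score of one observation with respect to $\theta$ is $D(\theta)'\nabla L_y(\eta(\theta))$. Its expectation is denoted by $\Psi(\theta,y)$ and its sample mean by $\hat\Psi(\theta,y)$. Let $\mathcal I\supset\U$ be an open interval. The conditions of \citet{wied} are as follows.\footnote{Interiority is mentioned there in the discussion after the assumption. Part 1 is printed with ``convex'', which is the sign for the negative log-likelihood. Lemma \ref{lem2} is valid for either sign.}

\begin{assumption}\label{ass1}
The set $\Theta$ is compact and every $\theta_0(y)$, $y\in\U$, is an interior point.
\begin{itemize}
\item[1.] $\Psi$ is continuous on $\Theta\times\mathcal I$. For $y\in\U$, the map $\Psi(\cdot,y)$ is the gradient of a concave function and vanishes at $\theta_0(y)$. At the points $(\theta_0(y),y)$, the derivative of $\Psi$ exists and is continuous, and the smallest singular value of $\partial\Psi/\partial\theta'$ is bounded away from zero.
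\item[2.] The scores, indexed by $\Theta\times\mathcal I$, form a Donsker class which has a square integrable envelope.
\end{itemize}
\end{assumption}

For the maximum likelihood estimator, we need only the following.

\begin{assumption}\label{ass2}
(a) $E|R|^4<\infty$. (b) $E(WW')$ is invertible and $\gamma_{2,0}\ne0$. (c) The closure $K$ of $\{\theta_0(y):y\in\U\}$ is a compact subset of the interior of $\Theta$.
\end{assumption}

That Assumption \ref{ass1} implies Assumption \ref{ass2} is checked in Lemma \ref{lem2} at the end. Two classical results are used without proof.
\begin{itemize}
\item[(M)] The functions $\lambda$ and $\kappa$ are positive and decreasing, and $\kappa<1$ \citep{sampford}. In particular, $\lambda(t)\le1+|t|$ and $\kappa$ is uniformly continuous.
\item[(B)] A class of measurable functions is Donsker if, for some $r$ and all $\varepsilon\in(0,1)$, it is covered by at most $C\varepsilon^{-r}$ brackets $\{u:\underline u\le u\le\overline u\}$ with $\underline u,\overline u\in L_2$ and $E(\overline u-\underline u)^2\le\varepsilon^2$. This is a special case of \citet{vdv}, Theorem 19.5. The condition is preserved under finite unions, so that finitely many such empirical processes converge jointly.
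\end{itemize}

We also note that $Es_y=0$ as soon as $R$ has second moments. For the first block in \eqref{deriv}, this follows from \eqref{cdf} and $\Phi(t)\lambda(t)=\Phi(-t)\lambda(-t)$. For the second block, it follows from $E(RV)=\sigma_0^2e$. Put $S_y=\Pn s_y=\nabla Q_y(\eta_0(y))$.

\begin{lemma}\label{lem1}
Under Assumption \ref{ass2}, the process $(\sqrt nS_y)_{y\in\U}$ converges weakly to a tight centered Gaussian process. The eigenvalues of $J_y$ lie in a fixed interval $[j_0,j_1]\subset(0,\infty)$. For every sequence $\delta_n\to0$,
\begin{equation}\label{hess}
\sup_{|\eta-\eta_0(y)|\le\delta_n}\|\nabla^2Q_y(\eta)+J_y\|=o_P(1).
\end{equation}
\end{lemma}

\textit{Proof of Lemma \ref{lem1}}\\
Put $t_y=R'b_0(y)$ and $B=\sup_y|b_0(y)|<\infty$. For $y<\tilde y$, the closed set $\{r:r'b_0(y)\le r'b_0(\tilde y)\}$ has probability one by \eqref{cdf}, so it contains the support of $R$. On this support, $t_y$ is therefore nondecreasing in $y$.

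By \eqref{deriv}, each entry of $s_y$ and of $\nabla^2L_y(\eta_0(y))$ is either square integrable and free of $y$, or it is a fixed linear combination of terms
\[
I_y\,G\,g(t_y)\qquad\text{and}\qquad(1-I_y)\,G\,g(-t_y).
\]
Here, either $g=\lambda$ and $G$ is the positive or negative part of an entry of $R$, or $g=\kappa$ and $G$ is the positive or negative part of an entry of $RR'$. By (M), $0\le Gg(\pm t_y)\le M:=Gg(-B|R|)\le C(1+|R|^2)$, so that $EM^2<\infty$. Now
\[
I_y\,G\,g(t_y)=I_yM-I_y\bigl(M-Gg(t_y)\bigr)
\]
is a difference of two functions with values in $[0,M]$ that are nondecreasing in $y$. In the same way, the second term is a difference of two nonincreasing ones.

Any such monotone family $0\le u_y\le M$ satisfies (B). Indeed, split $\U$ into at most $1+EM^2/\varepsilon^2$ intervals, possibly single points, on each of which the monotone function $y\mapsto E(Mu_y)$ varies by at most $\varepsilon^2$. The infimum $\underline u$ and the supremum $\overline u$ of $u_y$ over such an interval are monotone limits along sequences, so that $E(\overline u-\underline u)^2\le E(M(\overline u-\underline u))\le\varepsilon^2$. This proves the claim on $\sqrt nS_y$ and shows that $\nabla^2Q_y(\eta_0(y))=-J_y+o_P(1)$.

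Moving $\eta$ by at most $\delta_n$ changes this Hessian by at most $\Pn\{\omega(\delta_n|R|)|R|^2\}+C\delta_n$, where $\omega\le1$ is the modulus of continuity of $\kappa$. The bound is free of $y$ and its expectation tends to zero by dominated convergence, which gives \eqref{hess}.

Finally, $J_y$ is bounded, and its two blocks dominate $E\{\kappa(B|R|)RR'\}$ and $E(RR')$. These matrices are positive definite, because $\kappa>0$, $E(WW')$ is invertible and $\mathrm{Var}(Y_2|W)>0$. \hfill$\Box$

\bigskip
\textit{Proof of Theorem \ref{thm1}}\\
\textit{Step 1: Locating the estimator.} Let $\delta_n=n^{-1/4}$. By Taylor's formula and Lemma \ref{lem1}, uniformly on the spheres $|\eta-\eta_0(y)|=\delta_n$,
\[
Q_y(\eta)-Q_y(\eta_0(y))\le\delta_n|S_y|-\tfrac12\delta_n^2\,(j_0+o_P(1))=-\tfrac12\delta_n^2\,(j_0+o_P(1)).
\]
With probability tending to one, the left side is thus negative on all these spheres and, by concavity, everywhere outside them. Then every $\theta\in\Theta$ whose likelihood is at least that of $\theta_0(y)$ satisfies $|\eta(\theta)-\eta_0(y)|<\delta_n$. As $\pi$ is defined and Lipschitz near the compact set $\eta(K)$, \eqref{inverse} gives $|\theta-\theta_0(y)|\le C\delta_n$. For large $n$, these closed balls lie in the interior of $\Theta$. So the maximum over $\Theta$ is attained, and with probability tending to one all maximizers satisfy
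\begin{equation}\label{root}
\hat\Psi(\hat\theta(y),y)=0\ \text{ for all }y\in\U,\qquad\text{while}\qquad\hat\theta(y)-\theta_0(y)=o_P(1).
\end{equation}

\textit{Step 2: Solving the likelihood equation.} Apply the mean value theorem in integral form to $\nabla Q_y$ and to $\eta(\cdot)$. By \eqref{root}, \eqref{hess} and the uniform continuity of $D$ near $K$,
\[
0=\hat\Psi(\hat\theta(y),y)=(D_y+o_P(1))'\Bigl[S_y-(J_y+o_P(1))(D_y+o_P(1))\bigl(\hat\theta(y)-\theta_0(y)\bigr)\Bigr].
\]
Differentiating \eqref{inverse} shows that the bounded matrices $D_y$ have bounded left inverses. Hence the eigenvalues of $D_y'J_yD_y$ are bounded away from zero, and
\begin{equation}\label{linear}
\hat\theta(y)-\theta_0(y)=\bigl((D_y'J_yD_y)^{-1}D_y'+o_P(1)\bigr)S_y .
\end{equation}
The mean value theorem for $f$ now yields $\sqrt n(\hat F_{ML}(y)-F(y))=\sqrt n\,\Pn\psi_y+o_P(1)$. The leading term is $\sqrt nS_y$ multiplied by a bounded nonrandom function of $y$, so it converges to $\mathbb{G}_1$ by Lemma \ref{lem1}. This completes the proof for the maximum likelihood estimator.

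For the last sentence of the theorem, it suffices to verify \eqref{root} for a minimizer $\tilde\theta(y)$ of the norm of $\hat\Psi(\cdot,y)$. By Step 1, the minimum is zero for all $y$ with probability tending to one. Then $|\Psi(\tilde\theta(y),y)|\le\sup|\hat\Psi-\Psi|=o_P(1)$ by Assumption \ref{ass1}.2. By Lemma \ref{lem2}, the continuous function $|\Psi|$ is bounded away from zero on each compact set $\{(\theta,y)\in\Theta\times\U:|\theta-\theta_0(y)|\ge\varepsilon\}$. Thus $\tilde\theta(y)-\theta_0(y)=o_P(1)$. \hfill$\Box$

\bigskip
\textit{Proof of Theorem \ref{thm2}}\\
The function $Q_y$ is the sum of a function of $b$ and a function of $c$. With probability tending to one, it attains its unrestricted maximum for all $y$ (Step 1 above), and $\hat\gamma_2\ne0$. The OLS step, with $\hat\sigma^2=\Pn\hat V^2$, maximizes the second summand. The probit step maximizes the first one, because for $l=1$ and $\hat\gamma_2\neq0$ the map $a\mapsto b$ in \eqref{coord} is a bijection of $\mathbb{R}^{k+2}$. So $(\hat a(y),\hat\gamma,\hat\sigma)$ is a maximum likelihood estimator for $\Theta=\Omega$, as is known from \citet{rv}. Assumption \ref{ass2} remains valid for this $\Theta$. Since $\tau=(a,\gamma)$ is a smooth function of $\theta$, \eqref{linear} gives $\hat\tau(y)-\tau_0(y)=(T_y+o_P(1))S_y$ with bounded nonrandom matrices $T_y$.

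Put $p_\tau=\Phi(x'a_1+y_2a_2+a_3(Y_2-W'\gamma))$. Then $\hat F(y)=\Pn p_{\hat\tau(y)}$. Moreover, $F(y)=Ep_{\tau_0(y)}$, because $E\Phi(\mu+a_3V)=\Phi(\mu/(1+a_3^2\sigma_0^2)^{1/2})$ for all $\mu$ and $a_3$. For $\tau$ in a fixed ball, the first two $\tau$-derivatives of $p_\tau$ are bounded by $C(1+|R|^2)\in L_2$. A grid in this ball therefore provides the brackets in (B) for $p_\tau$ and for the entries of $\nabla p_\tau$. By Taylor's formula,
\[
\sqrt n\bigl(\hat F(y)-F(y)\bigr)=\sqrt n\,(\Pn-E)\,p_{\tau_0(y)}+(E\nabla p_{\tau_0(y)})'\,T_y\sqrt nS_y+o_P(1).
\]
The two processes on the right are jointly asymptotically Gaussian by (B). \hfill$\Box$

\begin{lemma}\label{lem2}
Assumption \ref{ass1} implies Assumption \ref{ass2}. It also implies that $\theta_0(y)$ is the only zero of $\Psi(\cdot,y)$ and that $\theta_0(\cdot)$ is continuous on $\U$.
\end{lemma}

\textit{Proof of Lemma \ref{lem2}}\\
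(a) In the coordinates $(a,\gamma,\sigma)$, the derivative of \eqref{lik} with respect to $\sigma$ is $(Y_2-W'\gamma)^2/\sigma^3-1/\sigma$. It is a linear combination of the components of the score, hence square integrable. So $Y_2-W'\gamma\in L_4$ for all $\gamma$ in an open set, and taking differences gives $E|R|^4<\infty$.

(b) Start at $\theta_0(y)$, in the same coordinates. If $W'v=0$ almost surely for some $v\ne0$, move $\gamma$ in the direction $v$. If $\gamma_{2,0}=0$, move $a$ in the direction $(\gamma_{1,0},-1,1)$. In both cases $R'b$, $R'c$ and $c_m$ are almost surely unchanged. Hence $\Psi(\theta,y)=D(\theta)'Es_y=0$ along a curve with nonzero velocity, which contradicts the invertibility of $\partial\Psi/\partial\theta'$.

(c) The stationary points of a concave or convex function form a convex set. A second zero of $\Psi(\cdot,y)$ would thus produce a segment of zeros starting at the interior point $\theta_0(y)$, which gives the same contradiction. So the graph of $\theta_0(\cdot)$ is the zero set of the continuous map $\Psi$ in $\Theta\times\U$, and it is compact. Therefore $\theta_0(\cdot)$ is continuous, and its range is a compact set of interior points. \hfill$\Box$

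\begin{thebibliography}{99}

\bibitem[Amemiya(1978)]{amemiya}
\textsc{Amemiya, T.} (1978): ``The Estimation of a Simultaneous Equation Generalized Probit Model,'' \emph{Econometrica}, 46, 1193--1205.

\bibitem[Chernozhukov et~al.(2013)]{cfm}
\textsc{Chernozhukov, V., I. Fern\'andez-Val, and B. Melly} (2013): ``Inference on Counterfactual Distributions,'' \emph{Econometrica}, 81, 2205--2268.

\bibitem[Chernozhukov et~al.(2020)]{cfnsv}
\textsc{Chernozhukov, V., I. Fern\'andez-Val, W. Newey, S. Stouli, and F. Vella} (2020): ``Semiparametric Estimation of Structural Functions in Nonseparable Triangular Models,'' \emph{Quantitative Economics}, 11, 503--533.

\bibitem[Cram\'er(1946)]{cramer}
\textsc{Cram\'er, H.} (1946): \emph{Mathematical Methods of Statistics}, Princeton University Press.

\bibitem[Foresi and Peracchi(1995)]{fp}
\textsc{Foresi, S. and F. Peracchi} (1995): ``The Conditional Distribution of Excess Returns: An Empirical Analysis,'' \emph{Journal of the American Statistical Association}, 90, 451--466.

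\bibitem[Hjort and Pollard(1993)]{hp}
\textsc{Hjort, N.~L. and D. Pollard} (1993): ``Asymptotics for Minimisers of Convex Processes,'' preprint, arXiv:1107.3806.

\bibitem[Kato(2009)]{kato}
\textsc{Kato, K.} (2009): ``Asymptotics for Argmin Processes: Convexity Arguments,'' \emph{Journal of Multivariate Analysis}, 100, 1816--1829.

\bibitem[Mayer and Wied(2026)]{mw}
\textsc{Mayer, A. and D. Wied} (2026): ``Structural Density Estimation under Endogeneity,'' arXiv:2612.13858.

\bibitem[Newey(1987)]{newey}
\textsc{Newey, W.~K.} (1987): ``Efficient Estimation of Limited Dependent Variable Models with Endogenous Explanatory Variables,'' \emph{Journal of Econometrics}, 36, 231--250.

\bibitem[Olsen(1978)]{olsen}
\textsc{Olsen, R.~J.} (1978): ``Note on the Uniqueness of the Maximum Likelihood Estimator for the Tobit Model,'' \emph{Econometrica}, 46, 1211--1215.

\bibitem[Pratt(1981)]{pratt}
\textsc{Pratt, J.~W.} (1981): ``Concavity of the Log Likelihood,'' \emph{Journal of the American Statistical Association}, 76, 103--106.

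\bibitem[Rivers and Vuong(1988)]{rv}
\textsc{Rivers, D. and Q.~H. Vuong} (1988): ``Limited Information Estimators and Exogeneity Tests for Simultaneous Probit Models,'' \emph{Journal of Econometrics}, 39, 347--366.

\bibitem[Sampford(1953)]{sampford}
\textsc{Sampford, M.~R.} (1953): ``Some Inequalities on Mill's Ratio and Related Functions,'' \emph{Annals of Mathematical Statistics}, 24, 130--132.

\bibitem[van~der Vaart(1998)]{vdv}
\textsc{van der Vaart, A.~W.} (1998): \emph{Asymptotic Statistics}, Cambridge University Press.

\bibitem[van~der Vaart and Wellner(1996)]{vdvw}
\textsc{van der Vaart, A.~W. and J.~A. Wellner} (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

\bibitem[Wied(2022)]{wied}
\textsc{Wied, D.} (2022): ``Semiparametric Distribution Regression with Instruments and Monotonicity,'' arXiv:2212.03704. Journal version: \emph{Labour Economics}, 90 (2024), 102565.

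\end{thebibliography}

\end{document}
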